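# Grouping short time series at a cost set by the number of groups, not the number of areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ecosystem assessments often divide survey areas into groups with different mean levels, using series that are short and correlated across areas. Splitting the sorted sample means after a homogeneity test does not control the probability of a false split. Bonferroni's correction does, but for short series its critical values grow as a power of the number of areas. We determine what error control really costs. First, we prove that Tukey's gap rule with paired $t$-statistics makes a false split with probability at most $67k$ times the one-sided level of a single comparison, where $k$ is the number of distinct means. This holds for any number of areas, any Gaussian covariance matrix and any degrees of freedom. Second, we construct a procedure that controls false splits in finite samples without knowing $k$. Relative to the signal needed merely to sort the areas, the signal needed to find all groups is of the order of Student's critical value for $k-1$ tests. We prove matching upper and lower bounds, uniformly in the number of areas and the length of the series. They remain true under an unknown serial correlation of bounded strength that is common to the areas.

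**Keywords:** clustering, familywise error rate, gap test, minimax separation, time series analysis.

## 1. Introduction

Marine ecosystems are assessed region by region. Surveys record a quantity such as zooplankton biomass in many areas, and the assessment must say which areas are alike. The records may contain only fifteen annual values, and the areas are correlated in an unknown way. A finer spatial grid adds areas but does not lengthen the series.

Goto, Solvang, Taniguchi and Falkenhaug (2025) proposed ANOVATS, a subsampling test of homogeneity for such data. After a rejection they split the sorted sample means at the largest gap and repeat. Their aim is to obtain significantly different clusters without the burden of comparing all pairs. However, a rejection shows only that a difference exists somewhere. In the example of Section 3, the first split is false with probability tending to one.

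Non-overlapping groupings go back to Tukey (1949), who cut the sorted list wherever two neighbors differ by more than the least significant difference. Scott and Knott (1974) and Caliński and Corsten (1985) developed clustering versions, also for independent means with a common variance. Simultaneous pairwise comparisons prevent false splits, but their critical values grow with the number of areas.

Rank verification avoids this growth for one cut at a position fixed in advance (Gutmann and Maymin, 1987; Hung and Fithian, 2019; Goldwasser, Fithian and Hooker, 2025). Sood (2025) covers any such position and any known covariance matrix. A grouping, however, must search over all positions. Post-clustering tests (Gao, Bien and Witten, 2024) compare cluster averages, which can differ even when equal means have been separated. Other methods reduce multiplicity by screening, under dependence restrictions (Ellis, Pecanka and Goeman, 2020) or with a preliminary simultaneous region (Zrnic and Fithian, 2024). We know of no earlier error bound for the gap rule under arbitrary correlation that is free of the number of areas.

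We prove such a bound and turn it into a valid procedure. Our main result, Theorem 2.4, shows that the minimax separation for finding $k$ groups at error level $\alpha$ has the order of the upper $\alpha/(k-1)$ quantile of Student's distribution. The number of areas affects how hard it is to sort the means, but it adds no further multiplicity.

The proofs use the isoperimetric inequality on the sphere. Applying isoperimetry to each cell of a partition is a known idea; see Fawzi, Fawzi and Fawzi (2018). Here the regions in which different cuts are significant overlap. We reduce the overlap by the min-hash labels of Broder (1997), with weights chosen as in the likelihood for set-valued data of Turnbull (1976).

Section 2 presents the model, the procedure and the theorems. Section 3 works through an example, and Section 4 concludes. All proofs are in the Appendix.

## 2. Statistical methodology

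### 2.1. The gap rule for correlated areas

We use the one-way model of Goto et al. (2025) with scalar observations,
$$
z_{it}=\mu+\psi_i+e_{it},\qquad i=1,\dots,a;\quad t=1,\dots,n,
$$
where $\psi_i$ is a regional effect and the errors are centered. Fix $1\le m\le n-1$. Each series is summarized by its scaled mean and $m$ cosine transforms (see Müller, 2007):
$$
X_i=\frac1{\sqrt n}\sum_{t=1}^n z_{it},\qquad 
W_{li}=\sqrt{\frac2n}\sum_{t=1}^n\cos\frac{\pi l(t-1/2)}{n}\,z_{it},\quad l=1,\dots,m.
$$
Write $\nu_i=\sqrt n(\mu+\psi_i)$ and $\xi=X-\nu$.

**Assumption 2.1.** The vectors $\xi,W_1,\dots,W_m$ are independent $N_a(0,\Sigma)$, and $\sigma_{ij}^2=\operatorname{Var}(X_i-X_j)>0$ for $i\ne j$.

The matrix $\Sigma$ is unknown and otherwise arbitrary, and $a$ may be much larger than $m$. This is the exact model for Gaussian errors that are i.i.d. over time. It is in force until Section 2.5, which treats serial dependence.

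A *cut* is a nonempty proper subset $S$ of the areas. It is *true* if $\nu_i>\nu_j$ for all $i\in S$ and $j\notin S$, and *false* otherwise. Thus separating equal means and reversing an order are both errors. Let $\mathcal T$ be the set of true cuts. Define
$$
t_{ij}=\frac{X_i-X_j}{s_{ij}},\qquad s_{ij}^2=\frac1m\sum_{l=1}^m(W_{li}-W_{lj})^2,\qquad T_S=\min_{i\in S,\,j\notin S}t_{ij}.
$$
For $c>0$, the *gap rule* reports
$$
\mathcal C(c)=\{S:T_S\ge c\}.
$$
Only the $a-1$ cuts of the sorted list of sample means can have $T_S>0$. Hence $\mathcal C(c)$ divides the areas into ordered, non-overlapping groups.

Let $q(c)$ be the upper tail probability of Student's distribution with $m$ degrees of freedom, and let $Q_m=q^{-1}$.

**Theorem 2.1.** *Suppose that $\nu$ takes at most $k$ distinct values. For all $a$, $m$, $\Sigma$ and $c>0$,*
$$
\mathrm P\{\mathcal C(c)\text{ contains a false cut}\}\le 67\,k\,q(c).
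$$
*If $a\ge2k$, the supremum of this probability over such $\nu$ and all $\Sigma$ is at least $1-\{1-2q(c)\}^k$.*

**Remark 2.1.** List the areas in the order of their true means. A false cut separates two neighbors on this list that are tied or reversed. This gives the elementary bound
$$
\mathrm P\{\mathcal C(c)\text{ contains a false cut}\}\le2(a-1)q(c).\tag{1}
$$
Theorem 2.1 replaces $a$ by $k$. In particular, under homogeneity, searching all positions inflates the level by at most a universal factor.

### 2.2. An unknown number of groups

Theorem 2.1 alone does not give a valid procedure, because $k$ is unknown. We therefore accept a grouping only if it is unchanged when the threshold is lowered. Put
$$
V(x)=\frac{\int_0^x\sin^{m-1}y\,dy}{\int_0^\pi\sin^{m-1}y\,dy},\qquad 
\theta_c=\operatorname{arccot}\frac c{\sqrt m},\qquad
\rho(c',c)=\frac{V(\theta_c)}{V\{(\theta_c+\theta_{c'})/2\}}.
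$$
Since $q(c)=V(\theta_c)$, the quantity $\rho$ is a ratio of two Student tail probabilities.

**Theorem 2.2.** *For all $a$, $m$, $\nu$, $\Sigma$ and $0<c'<c$,*
$$
\mathrm P\{\mathcal C(c')=\mathcal C(c),\text{ and this set contains a false cut}\}\le\rho(c',c).
$$

### 2.3. Analyzing procedure

Fix a level $\alpha\in(0,1)$ and numbers $\alpha_1,\alpha_2,\ldots\ge0$ with sum at most $\alpha$. The *default* choice is $\alpha_h=\alpha/\{h(h+1)\}$.

**Step 1. Cut statistics.** Sort the sample means and compute $T_S$ for the $a-1$ cuts of the sorted list.

**Step 2. Bands.** For each $h$ with $\alpha_h>0$, set $c'_h=Q_m(2^{-h-1})$. Let $c_h>c_h'$ be the smallest solution of $\rho(c'_h,c_h)=\alpha_h$.

**Step 3. Grouping.** Find the first such $h$ for which no cut statistic lies in $[c'_h,c_h)$, and report $\mathcal C(c_h)$. If there is none, report no cut.

To describe the power when $\nu$ is not constant, let
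$$
M=\max_{\nu_i>\nu_j}\frac{\xi_j-\xi_i}{\nu_i-\nu_j},\qquad \omega=\mathrm EM,\qquad 
\tau=\max_{\nu_i>\nu_j}\frac{\sigma_{ij}}{\nu_i-\nu_j},\qquad \Delta=\frac1{\omega+\tau}.
$$
We call $\Delta$ the *separation*. It is proportional to the size of the regional effects.

**Remark 2.2.** The sample means put the groups in the right order exactly when $M<1$. By Gaussian concentration, this has probability at least $1-e^{-\Delta^2/2}$ if $\Delta\ge1$. Conversely, suppose that it has probability at least $3/4$. Then $\tau<3/2$, and $\omega\le1+\tau$ because $\operatorname{Var}M\le\tau^2$. Hence $\Delta>1/4$. Up to universal constants, $\Delta$ is thus the signal in units of the signal needed merely to sort the areas. One always has $\omega\le2\tau\sqrt{\log a}$.

**Theorem 2.3.** *(i) For all $a,m,\nu,\Sigma$, the procedure reports a false cut with probability at most $\alpha$.*

*(ii) Suppose that $\nu$ takes at most $k$ values, and let $\beta\in(0,1)$. Let $h$ satisfy $\alpha_h>0$ and $2^h\ge67k/\beta$. If*
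$$
\Big(1+\frac{c}{\sqrt m}\Big)\Big(\omega+\tau\sqrt{2\log(2/\beta)}\Big)+c\,\tau\le1\tag{2}
$$
*holds for $c=c_h$, then all true cuts are reported with probability at least $1-\beta$.*

Under (ii), the grouping is exactly right with probability at least $1-\alpha-\beta$.

### 2.4. Optimality

Consider any rule, possibly randomized, that reports a set of cuts. Call it *valid* if it reports a false cut with probability at most $\alpha$ for every $(\nu,\Sigma)$, whatever the number of distinct means. Let $\Delta^*(a,k,m)$ be the infimum of the numbers $x$ for which some valid rule reports all true cuts with probability at least $1-\beta$ whenever $\nu$ takes at most $k$ values and $\Delta\ge x$.

**Theorem 2.4.** *Let $\alpha,\beta>0$ and $\alpha+\beta<1/4$. There is a constant $C=C(\alpha,\beta)$ such that, for all $m\ge1$, $k\ge2$ and $a\ge2k-2$,*
$$
\frac13\,Q_m\Big(\frac\alpha{k-1}\Big)\le\Delta^*(a,k,m)\le C\,Q_m\Big(\frac\alpha{k-1}\Big).\tag{3}
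$$
*The procedure of Section 2.3 with a single band attains the upper bound. The default procedure attains it for all $k$ at once, up to a further factor $(\log ek)^{4/m}$.*

The order in (3) is $k^{1/m}$ for fixed $m$, and $\sqrt{\log ek}$ when $m\ge\log ek$. In many large problems, error control has no first-order cost at all.

**Corollary 2.5.** *Consider a sequence of problems with $(\log ek)/m\to0$ and $\tau^2\log ek\to0$. If $\limsup\omega<1$, the default procedure reports all true cuts with probability tending to one. If $\liminf\omega>1$, this probability tends to zero for every rule that cuts the sorted sample means, valid or not.*

### 2.5. Serial dependence

We now drop Assumption 2.1, while still requiring $\Sigma_{ii}-2\Sigma_{ij}+\Sigma_{jj}>0$ for $i\neq j$. The separation is the same function of $(\nu,\Sigma)$ as before.

**Theorem 2.6.** *(i) Let the errors be Gaussian with $\operatorname{Cov}(e_{it},e_{js})=\Gamma_{ts}\Sigma_{ij}$. Both matrices are unknown, and the eigenvalues of $\Gamma$ lie in a known interval $[1,\kappa]$. Put*
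$$
\phi(x)=\sqrt\kappa\,\big\{x+\sqrt{m(\kappa-1)}\big\}.
$$
*Replace the $h$-th band by $[\phi(c_h'),\phi(\tilde c_h))$, where $\rho\{\phi(\phi(c_h')),\tilde c_h\}=\alpha_h$. Then the procedure is valid for all $a$ and $n\ge2$. Under the conditions on $\alpha,\beta,a,k$ in Theorem 2.4, the minimax separation in this model satisfies (3) with $Q_{n-1}$ in place of $Q_m$ and with $C=C(\alpha,\beta,\kappa)$.*

*(ii) Let the error vector be strictly stationary and geometrically strongly mixing, with moments of all orders, as in Goto et al. (2025). Let its long-run covariance matrix $\Sigma$ be positive definite. Fix $a$, $m$ and finitely many thresholds. Then the error and power guarantees of Theorems 2.1–2.3 hold up to terms that tend to zero as $n\to\infty$, uniformly in the regional effects.*

Part (i) covers a common spectral shape whose maximum is at most $\kappa$ times its minimum.

## 3. Demonstration example

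1. **Model setup.** Take two groups of $a/2$ areas, with i.i.d. standard normal errors and regional effects that differ by $\delta/\sqrt n$. Let $m=n-1$. Then $\tau=\sqrt2/\delta$, and $\omega\sim2\sqrt{2\log a}/\delta$ as $a\to\infty$.

2. **Splitting after a homogeneity test.** Fix $\delta>0$ and let $n\to\infty$. The ANOVATS statistic converges to a noncentral $\chi^2_{a-1}$ variable with noncentrality $a\delta^2/4$. Its subsampling critical value converges to the central quantile. If we then let $a\to\infty$, the test rejects and the two groups of sample means overlap, both with probability tending to one. On this event the reported split is false.

3. **Long series.** Let $a,n\to\infty$ at any relative rate, and fix $\varepsilon>0$. By Corollary 2.5, our procedure finds the true cut when $\delta\ge(2+\varepsilon)\sqrt{2\log a}$. The constant $2$ is the point at which the groups stop overlapping. Tukey's range test, even with known variance, declares all pairs across the cut significant only from $\delta\sim4\sqrt{2\log a}$. For given effects, it needs series four times as long.

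4. **Short series.** Let $n=3$, so that $Q_2(p)=(1-2p)/\sqrt{2p(1-p)}$. Paired $t$-tests with Bonferroni's correction over all pairs need $\delta$ at least of order $a$. The gap rule calibrated by (1) needs at least order $\sqrt a$. By Theorem 2.4, our procedure needs only order $\sqrt{\log a}$.

## 4. Conclusion

Correlated areas can be divided into non-overlapping groups with finite-sample control of false splits. The unavoidable multiplicity is of the order of one Student test per true boundary, however many areas there are and however short the series is.

Three limitations remain. First, the constants have not been optimized. With few areas, calibration by (1) gives lower thresholds, and $\alpha$ can be shared between the two rules. Second, we do not know whether adaptation to $k$ requires an extra factor, although $(\log ek)^{4/m}$ is bounded once $m\ge\log\log ek$. Third, when the areas have different serial correlations, our guarantee is only asymptotic in $n$.

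## References

Broder, A. Z. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 21–29.

Caliński, T. and Corsten, L. C. A. (1985). Clustering means in ANOVA by simultaneous testing. *Biometrics* **41**, 39–48.

Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.* **4**, 281–283.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* **21**, e65–e79.

Fawzi, A., Fawzi, H. and Fawzi, O. (2018). Adversarial vulnerability for any classifier. *Adv. Neural Inf. Process. Syst.* **31**.

Gao, L. L., Bien, J. and Witten, D. (2024). Selective inference for hierarchical clustering. *J. Amer. Statist. Assoc.* **119**, 332–342.

Goldwasser, J., Fithian, W. and Hooker, G. (2025). Gaussian rank verification. arXiv:2501.14142.

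Goto, Y., Kato Solvang, H., Taniguchi, M. and Falkenhaug, T. (2025). ANOVATS: A subsampling-based test to detect differences among short time series in marine studies. arXiv:2511.08070.

Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Ann. Statist.* **15**, 456–461.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Ann. Statist.* **47**, 758–782.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc.

Müller, U. K. (2007). A theory of robust long-run variance estimation. *J. Econometrics* **141**, 1331–1352.

Phillips, P. C. B. and Durlauf, S. N. (1986). Multiple time series regression with integrated processes. *Rev. Econ. Stud.* **53**, 473–495.

Scott, A. J. and Knott, M. (1974). A cluster analysis method for grouping means in the analysis of variance. *Biometrics* **30**, 507–512.

Sood, A. (2025). Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

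Tukey, J. W. (1949). Comparing individual means in the analysis of variance. *Biometrics* **5**, 99–114.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. B* **38**, 290–295.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* **52**, 1227–1253.

## Appendix A. Proofs

### A.1. Preliminaries

Let $\mathbb S^m\subset\mathbb R^{m+1}$ be the unit sphere, with geodesic distance $d$. Write $|B|$ for the uniform probability of a Borel set $B$, and $B^s$ for its open $s$-neighborhood. A cap of radius $x$ has probability $V(x)$.

**Reduction to the sphere.** Put $\epsilon_i=(\xi_i,W_{1i},\dots,W_{mi})^\top$ and
$$
A_{ij}(u)=\angle\big(u,\ (\nu_i-\nu_j)u+\epsilon_i-\epsilon_j\big),\qquad u\in\mathbb S^m.
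$$
Then $t_{ij}=\sqrt m\cot A_{ij}(u_0)$, where $u_0=(1,0,\dots,0)^\top$. The joint law of the $\epsilon_i$ is unchanged when one orthogonal matrix is applied to all of them. We may therefore replace $u_0$ by an independent uniform point $u$.

To prove the upper bounds in Theorems 2.1 and 2.2, we condition on the $\epsilon_i$, which are almost surely distinct. We ignore the finitely many $u$ parallel to some $\epsilon_i-\epsilon_j$. Then $t_{ij}\ge c$ means $A_{ij}(u)\le\theta_c$.

**Lemma A.1.** *(i) For $s\ge0$ and $\lambda\ge1$, the ratios $V(x)/V(x+s)$ and $V(x)/V(\lambda x)$ are nondecreasing in $x$, as long as the arguments lie in $(0,\pi)$.*

*(ii) The ratio $V(x)/\sin^m x$ is nondecreasing on $(0,\pi/2]$.*

*(iii) On $(0,\pi/2]$, we have $V'(x)\le(\sqrt m+m\cot x)V(x)$. Also, $V'(\pi/2)\ge\sqrt m/\pi$.*

*Proof.* If $f,g>0$ and $f/g$ is nondecreasing, then so is $\int_0^xf/\int_0^xg$. The ratios $\sin x/\sin(x+s)$ and $\sin x/\sin\lambda x$ are nondecreasing, because $\cot x$ and $x\cot x$ decrease on $(0,\pi)$. This gives (i), on writing $V(x+s)=V(s)+\int_0^xV'(y+s)\,dy$. In (ii), the ratio of the derivatives is proportional to $1/\cos x$.

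For (iii), put $z=\cot x\ge0$ and $g=\sqrt m+mz$. Then
$$
\Big(\frac{V'}g\Big)'=V'\,\frac{m+(m-1)\sqrt m\,z+m^2z^2}{g^2}\le V',
$$
and we integrate from $0$. Finally, $V'(\pi/2)/\sqrt m$ is the Student density at zero, which equals $\mathrm E(\chi^2_m/m)^{1/2}/\sqrt{2\pi}$. A root mean square is at least the mean absolute value, so this expectation is at least $\sqrt{2/\pi}$. ∎

The Lévy–Schmidt isoperimetric inequality states that $|B|=V(x)>0$ implies $|B^s|\ge V(x+s)$ for $s>0$ and $x+s\le\pi$ (Ledoux, 2001, Section 2.1; it is elementary on the circle). With Lemma A.1(i), it gives
$$
|B|\le V(x),\quad x+s<\pi\quad\Longrightarrow\quad |B|\le\frac{V(x)}{V(x+s)}\,|B^s|.\tag{4}
$$

We also need to compare thresholds. We have $\sin^2\theta_c=m/(m+c^2)$, and $\sin$ is log-concave. Lemma A.1(ii) therefore gives, for $0\le c'<c$,
$$
\frac{q(c)}{q(c')}\le\Big(\frac{m+c'^2}{m+c^2}\Big)^{m/2},\qquad 
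\rho(c',c)\le\Big(\frac{m+c'^2}{m+c^2}\Big)^{m/4}.
$$
If either left-hand side is at least $\gamma\in(0,1)$, then $m+c^2\le\gamma^{-4/m}(m+c'^2)$. Hence
$$
c^2\le\gamma^{-4/m}\{c'^2+4\log(1/\gamma)\}.\tag{5}
$$
Finally, $q(c)\ge1-\Phi(c)$ for $c>0$, by Jensen's inequality for the convex function $x\mapsto1-\Phi(c\sqrt x)$.

### A.2. Proof of Theorem 2.1

Write $\theta=\theta_c$, $r=\pi/2-\theta$ and $q=q(c)$. Thus $\tan r=c/\sqrt m$.

**Lemma A.2.** *We have*
$$
J:=\int_0^\theta\frac{V'(x)}{V(x+r)}\,dx\le\pi(1+1/c)^2q.
$$

*Proof.* Put $y=x+r$ and $z=\cot y$. Then $V'(x)=V'(y)\cos^{m-1}r\,(1-z\tan r)^{m-1}$ and $|dy/dz|\le1$. By Lemma A.1(iii),
$$
J\le\cos^{m-1}r\int_0^{\cot r}(\sqrt m+mz)(1-z\tan r)^{m-1}dz
=\cos^{m-1}r\,\Big\{\frac1c+\frac m{(m+1)c^2}\Big\}.
$$
The same lemma gives
$$
q\ge\frac{V'(\theta)}{\sqrt m\,(1+c)}\ge\frac{\cos^{m-1}r}{\pi(1+c)}.
$$
Combining the two displays proves the claim. ∎

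**Proposition A.3.** *If all $\nu_i$ are equal, then $\mathrm P(\max_ST_S\ge c)\le66q$.*

*Proof.* If $c<2$, then $66q>66\{1-\Phi(2)\}>1$. So let $c\ge2$.

Here $A_{ij}(u)=\angle(u,\epsilon_i-\epsilon_j)$. Let $U_S$ be the set of $u$ at which $T_S\ge c$. Since $U_{S^c}=-U_S$, it suffices to prove
$$
P:=\Big|\bigcup_{S\not\ni1}U_S\Big|\le33q.
$$
We may assume $\Lambda:=P/q>1$. Partition this union into Borel sets $D_S\subset U_S$, indexed by cuts $S\not\ni1$. Keep only the cuts with $p_S:=|D_S|>0$. Then $\sum_Sp_S=P$.

*Step 1: nearby cuts are nested.* Let $u\in U_S$ and $u'\in U_{S'}$, and suppose that there are $i\in S\setminus S'$ and $j\in S'\setminus S$. Then $u$ is within angle $\theta$ of $\epsilon_i-\epsilon_j$, and $u'$ is within angle $\theta$ of its negative. Hence $d(u,u')\ge\pi-2\theta=2r$. Consequently, for each $y\in\mathbb S^m$, the cuts with $y\in D_S^{\,r}$ form a chain under inclusion.

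*Step 2: weights.* Choose a probability vector $w$ on the areas that maximizes $\sum_Sp_S\log w(S)$, where $w(S)=\sum_{i\in S}w_i$. A maximizer exists by compactness, and it has $w(S)>0$ for every retained cut. The derivative toward the point mass at $i$ is nonpositive, so
$$
\sum_{S\ni i}\frac{p_S}{w(S)}\le P\qquad\text{for every }i.
$$
Also, every $D_S$ with $i\in S$ lies in the cap $\{A_{i1}\le\theta\}$, which has probability $q$. For $h=0,1,\dots$, let $\mathcal S_h=\{S:e^{-h-1}<w(S)\le e^{-h}\}$. The two observations give
$$
\sum_{S\in\mathcal S_h,\ S\ni i}p_S\le v_h:=\min(e^{-h}P,\ q).\tag{6}
$$

*Step 3: random labels.* Give each area with $w_i>0$ an independent exponential clock of rate $w_i$. Let $\ell(S)$ be the area in $S$ whose clock rings first. Fix $h$, and let $B_i$ be the union of the $D_S$ with $S\in\mathcal S_h$ and $\ell(S)=i$. By (6), $|B_i|\le v_h$.

Define $\Psi$ on $(0,q]$ by $\Psi(V(x))=V(x)/V(x+r)$. It is nondecreasing, and $\Psi(q)=2q$. By (4),
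$$
\sum_{S\in\mathcal S_h}p_S=\sum_i|B_i|\le\Psi(v_h)\sum_i|B_i^{\,r}|.\tag{7}
$$
Fix $y\in\mathbb S^m$. Let $S_1\subset\dots\subset S_N$ be the chain of cuts in $\mathcal S_h$ with $y\in D_S^{\,r}$; it does not depend on the clocks. The number of $i$ with $y\in B_i^{\,r}$ is the number of distinct labels on this chain. Moreover,
$$
\mathrm P\{\ell(S_l)\ne\ell(S_{l-1})\}=1-\frac{w(S_{l-1})}{w(S_l)}\le\log\frac{w(S_l)}{w(S_{l-1})}.
$$
For a nonempty chain, the expected number of labels is thus at most $1+\log\{w(S_N)/w(S_1)\}\le2$. Integrating over $y$ and taking expectations in (7), we obtain
$$
\sum_{S\in\mathcal S_h}p_S\le2\Psi(v_h).
$$

*Step 4: summation.* Since $\Psi$ is nondecreasing,
$$
\frac P2\le\sum_{h\ge0}\Psi(v_h)\le2q+\int_0^\infty\Psi\{\min(e^{-s}P,q)\}\,ds
=2q+2q\log\Lambda+\int_0^q\Psi(v)\frac{dv}v.
$$
The last integral equals $J$, which is at most $9\pi q/4$ by Lemma A.2. Therefore
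$$
\Lambda-4\log\Lambda\le4+9\pi/2<18.2.
$$
The left side increases for $\Lambda\ge4$ and exceeds $19$ at $\Lambda=33$. Hence $\Lambda<33$. ∎

Now let $\nu$ take at most $k$ values, and call its level sets groups. Suppose that $S\in\mathcal C(c)$ is false.

If $S$ splits a group $G$, then $S\cap G$ is a cut of $G$ whose statistic within $G$ is at least $c$. By Proposition A.3, the probability of this for some group is at most $66kq$.

Otherwise, $S$ is a union of groups. Being false, it contains some group but not the next higher one. Fix one representative of each group. Then $t_{ij}\ge c$ for one of at most $k-1$ fixed pairs with $\nu_i<\nu_j$. This has probability at most $(k-1)q$, and the upper bound follows.

For the lower bound, take independent areas in $k$ groups of size at least two. In each group, give one area variance $1$ and the others variance $\eta^2$. Let $\eta\to0$ and move the groups infinitely far apart. In the limit, each unit-variance area is cut off from its group with probability $2q$, independently of the others. ∎

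### A.3. Proof of Theorem 2.2

Put $\theta=\theta_c$ and $\theta'=\theta_{c'}$, so that $0<\theta<\theta'<\pi/2$. Let $F$ be the set of $u$ at which $\mathcal C(c')=\mathcal C(c)$.

*Step 1: one pair.* Fix $(i,j)$ and write
$$
v=\frac{\epsilon_i-\epsilon_j}{\|\epsilon_i-\epsilon_j\|},\qquad\delta=\frac{\nu_i-\nu_j}{\|\epsilon_i-\epsilon_j\|},\qquad y=d(u,v).
$$
Then $\cot A_{ij}(u)=(\delta+\cos y)/\sin y$. For $0<x<\pi/2$, it follows that
$$
A_{ij}(u)\le x\iff\sin(y-x)\le\delta\sin x.
$$
If $\delta\le-1$, this never holds. If $\delta\sin\theta'\ge1$, then $A_{ij}\le\theta'$ everywhere, and we call the pair *idle*.

In the remaining cases, let $x\le\theta'$ and put
$$
R_\pm(x)=\arcsin(\delta\sin x)\pm x.
$$
The set $\{A_{ij}\le x\}$ consists of the cap about $v$ of radius $R_+(x)$ and, when $\delta>1$, the cap about $-v$ of radius $R_-(x)$. These caps are disjoint, since their radii sum to less than $\pi$.

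For a cap with radius function $R$, call $R(\theta')-R(\theta)$ its *margin*. Margins have two properties.

- **(a)** A cap about $v$ has margin greater than $\theta'-\theta$ if $\delta>0$, and at most $\theta'-\theta$ if $\delta\le0$.
- **(b)** A cap about $v$ with $\delta\le0$, and any cap about $-v$, has margin at least $R(\theta)(\theta'-\theta)/\theta>0$.

Property (a) is immediate. For (b), we have $R(0)=0$ and
$$
R''(x)=\frac{\delta(\delta^2-1)\sin x}{(1-\delta^2\sin^2x)^{3/2}}\ge0
$$
when $-1<\delta\le0$ or $\delta>1$. Hence $R(\theta')/\theta'\ge R(\theta)/\theta$.

*Step 2: cells.* Let $S$ be a false cut with $T_S\ge c$ at some $u$. For each non-idle pair $i\in S$, $j\notin S$, choose one of its caps at $x=\theta$. Call the intersection $K$ of the chosen caps a *cell*, and let $s_K$ be their smallest margin. The finitely many cells cover all $u$ at which $\mathcal C(c)$ contains a false cut.

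Since $S$ is false, some pair across it has $\delta\le0$. By (a), $s_K\le\theta'-\theta$, and the smallest margin belongs to a cap covered by (b). Let $x_K$ be the radius of that cap. Then
$$
|K|\le V(x_K),\qquad x_K\,\frac{\theta'-\theta}\theta\le s_K\le\theta'-\theta,\qquad x_K\le\theta.\tag{8}
$$

We also have
$$
F\cap K^{s_K}\subset K.\tag{9}
$$
Indeed, a point of $K^{s_K}$ lies in all the chosen caps enlarged to $x=\theta'$, so $T_S\ge c'$ there. If it lies in $F$, then $T_S\ge c$. It then lies in one of the caps at $x=\theta$ of each non-idle pair. This must be the chosen cap, because the two enlarged caps of a pair are disjoint.

*Step 3: packing.* Number the cells $K_1,K_2,\dots$ so that their margins satisfy $s_1\ge s_2\ge\cdots$, and write $x_l=x_{K_l}$. Put
$$
B_l=(F\cap K_l)\setminus\bigcup_{h<l}K_h.
$$
These sets cover the event in the theorem. For $h<l$, (9) shows that $B_h$ and $B_l$ are at distance at least $s_h\ge(s_h+s_l)/2$. Hence the neighborhoods $B_l^{\,s_l/2}$ are disjoint.

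Let $\lambda=(\theta+\theta')/(2\theta)$. By (8), $x_l+s_l/2\ge\lambda x_l$ and $x_l\le\theta$. Thus (4) and Lemma A.1(i) give
$$
|B_l|\le\frac{V(x_l)}{V(\lambda x_l)}\,|B_l^{\,s_l/2}|\le\frac{V(\theta)}{V(\lambda\theta)}\,|B_l^{\,s_l/2}|=\rho(c',c)\,|B_l^{\,s_l/2}|.
$$
Summing over $l$ completes the proof. ∎

### A.4. Proof of Theorem 2.3

Part (i) follows from Theorem 2.2 and a union bound over $h$. For part (ii), we first show that, for any $c>0$,
$$
\text{condition (2) implies }\ \mathrm P\{\mathcal T\subset\mathcal C(c)\}\ge1-\beta/2.\tag{10}
$$

Write $\xi=\Sigma^{1/2}g_0$ and $W_l=\Sigma^{1/2}g_l$ with independent standard normal vectors. Let $G$ have rows $g_1^\top,\dots,g_m^\top$. With $\mathbf e_i$ the coordinate vectors, let
$$
\mathcal B=\{\Sigma^{1/2}(\mathbf e_j-\mathbf e_i)/(\nu_i-\nu_j):\nu_i>\nu_j\}.
$$
Then $\max_{b\in\mathcal B}\|b\|=\tau$. Also, $\mathcal T\subset\mathcal C(c)$ exactly when
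$$
H:=\max_{b\in\mathcal B}\Big\{g_0^\top b+\frac c{\sqrt m}\|Gb\|\Big\}\le1.
$$

We bound $\mathrm EH$ by the argument of Chevet and Gordon. For $b\in\mathcal B$ and unit vectors $y\in\mathbb R^m$, compare the process $y^\top Gb$ with $g_0^\top b+\tau g^\top y$, where $g$ is an independent standard normal vector. The increment variances of the first process are
$$
\|b-b'\|^2+b^\top b'\,\|y-y'\|^2\le\|b-b'\|^2+\tau^2\|y-y'\|^2,
$$
and the right side gives those of the second. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Thus $\mathrm E\max_b\|Gb\|\le\omega+\tau\sqrt m$, and
$$
\mathrm EH\le(1+c/\sqrt m)\,\omega+c\tau.
$$
The function $H$ of $(g_0,G)$ is Lipschitz with constant $L=\tau(1+c/\sqrt m)$. Gaussian concentration, $\mathrm P(H>\mathrm EH+Lx)\le e^{-x^2/2}$, now gives (10).

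By Theorem 2.1, $\mathcal C(c_h')\subset\mathcal T$ except with probability $67k2^{-h-1}\le\beta/2$. With probability at least $1-\beta$, therefore, $\mathcal C(c'_h)=\mathcal C(c_h)=\mathcal T$. The procedure then stops at some $l\le h$ and reports $\mathcal C(c'_l)\supset\mathcal C(c'_h)=\mathcal T$. ∎

### A.5. Proofs of Theorem 2.4 and Corollary 2.5

Write $Q=Q_m(\alpha/(k-1))$. Constants $C$ depend only on $\alpha$ and $\beta$. The normal tail bound in Section A.1, and (5) with $c'=0$, give
$$
Q\ge C^{-1}\sqrt{\log ek}\quad\text{for all }m,\qquad Q\le C\sqrt{\log ek}\quad\text{if }m\ge\log ek.\tag{11}
$$

*Upper bound.* Let $h$ be the smallest integer with $2^h\ge67k/\beta$. Then $q(c'_h)\ge\beta/\{536(k-1)\}$. Either $c_h'\le Q$, or (5) applies with $\gamma=\beta/536$. In both cases $c'_h\le CQ$.

If $\alpha_h=\alpha$, a second use of (5) gives $c_h\le CQ$. Condition (2) holds whenever $\Delta\ge C(1+c)$, so Theorem 2.3 gives the upper bound.

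For the default weights, $1/\alpha_h\le C(\log ek)^2$. Then (5) and (11) give $c_h\le C(\log ek)^{4/m}Q$, and the same conclusion follows with this extra factor.

*Lower bound.* Let $\lambda>0$. Suppose that a valid rule has the required power whenever $\Delta\ge2\lambda/3$. We show that $\lambda>Q/2$.

Let $L=k-1$ and take independent areas, as follows.

- For $b\le L$, area $b$ has standard deviation $\sigma_b\in[1,e^N]$. All other areas have standard deviation $\eta$.
- Under $\mathrm P_0$, areas $b$ and $L+b$ have mean $bD$, for $b=1,\dots,L$. Any remaining areas have mean $D$.
- Under $\mathrm P_b$, the mean of area $b$ is raised by $\lambda\sigma_b$.

For large $D$, there are $k$ distinct means under $\mathrm P_b$. Fix $N$ and let $\eta\to0$ and $D\to\infty$. Uniformly in the $\sigma_b$, we have $\tau\to1/\lambda$ and $\limsup\omega\le1/(\lambda\sqrt{2\pi})$. We can therefore choose $\eta$ and $D$ so that $\Delta\ge2\lambda/3$ under every $\mathrm P_b$.

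Let $E_b$ be the event that the rule reports exactly the cuts that are true under $\mathrm P_b$. These events are disjoint, and each entails a false cut under $\mathrm P_0$. Hence
$$
\mathrm P_b(E_b)\ge1-\alpha-\beta,\qquad\sum_{b=1}^L\mathrm P_0(E_b)\le\alpha.
$$
Both inequalities persist when the $\log\sigma_b$ are drawn independently and uniformly from $[0,N]$. Under these mixtures, choose $b$ with $\mathrm P_0(E_b)\le\alpha/L$.

The two mixtures differ only in the law of the vector
$$
(X_b-bD,W_{1b},\dots,W_{mb})^\top=\sigma_bY,
$$
which is independent of the other data. Here $Y\sim N(0,I)$ under $\mathrm P_0$, and $Y\sim N(\lambda u_0,I)$ under $\mathrm P_b$. In either case, the pairs
$$
\big(Y/\|Y\|,\ \log\sigma_b+\log\|Y\|\big)\quad\text{and}\quad\big(Y/\|Y\|,\ \log\sigma_b\big)
$$
are within total variation distance $\mathrm E\,\big|\log\|Y\|\big|/N$. Thus $E_b$ yields a randomized test based on $Y/\|Y\|$ alone, with level at most $\alpha/L+O(1/N)$ and power at least $1-\alpha-\beta-O(1/N)$.

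The likelihood ratio of the direction $y=Y/\|Y\|$ is proportional to $\int_0^\infty x^me^{-x^2/2+\lambda xy_1}dx$, which increases in $y_1$. By the Neyman–Pearson lemma, the one-sided $t$-test is most powerful. Letting $N\to\infty$, we obtain
$$
\mathrm P(Z+\lambda\ge Qs)\ge1-\alpha-\beta>3/4,
$$
where $Z\sim N(0,1)$ and $ms^2\sim\chi^2_m$ are independent.

The median of $\chi^2_m$ exceeds $m-2/3\ge m/4$ (Chen and Rubin, 1986). Hence $\mathrm P(Z<0,\ s\ge1/2)\ge1/4$. If $\lambda\le Q/2$, this contradicts the last display. So $\lambda>Q/2$, and $\Delta^*\ge Q/3$. ∎

*Proof of Corollary 2.5.* Fix $\beta$ and take $h$ as in the upper bound, so that $h=O(\log ek)=o(m)$. Apply (5) first with $c'=0$ and $\gamma=2^{-h}$, and then with $c'=c_h'$ and $\gamma=\alpha_h$. This gives $c_h^2=O(\log ek)$.

Thus $c_h/\sqrt m\to0$ and $c_h\tau\to0$. If $\limsup\omega<1$, condition (2) eventually holds. The first claim follows because $\beta$ is arbitrary and the default procedure does not depend on it.

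If $\liminf\omega>1$, then $\operatorname{Var}M\le\tau^2\to0$ gives $\mathrm P(M>1)\to1$. On this event, some true cut is not a cut of the sorted list. ∎

### A.6. Proof of Theorem 2.6

*Part (i).* The weights defining $X,W_1,\dots,W_m$ are orthonormal. These vectors therefore have joint covariance $\Lambda\otimes\Sigma$, with $I\preceq\Lambda\preceq\kappa I$. Partition $\Lambda$ into blocks indexed by $X$ and $W$, and put
$$
b=\Lambda_{WW}^{-1}\Lambda_{WX},\qquad v^2=\Lambda_{XX}-b^\top\Lambda_{WW}b.
$$
Then $1\le v^2\le\kappa$ and $\|b\|^2\le\kappa-1$. Let $W$ have rows $W_l^\top$. The variables
$$
\tilde X=(X-W^\top b)/v,\qquad\tilde W=\Lambda_{WW}^{-1/2}W
$$
satisfy Assumption 2.1 with mean $\nu/v$. They have the same true cuts, and separation $\Delta/v$.

Mark their statistics with a tilde. Then $t_{ij}=\gamma_{ij}\tilde t_{ij}+\zeta_{ij}$, where
$$
\gamma_{ij}=v\,\tilde s_{ij}/s_{ij}\in[\kappa^{-1/2},\kappa^{1/2}],\qquad|\zeta_{ij}|\le\sqrt m\,\|b\|\le\sqrt{m(\kappa-1)}.
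$$
It follows that, for $x>0$,
$$
\mathcal C(\phi(x))\subset\tilde{\mathcal C}(x),\qquad\tilde{\mathcal C}(\phi(x))\subset\mathcal C(x).\tag{12}
$$
If the $h$-th modified band is empty, then
$$
\tilde{\mathcal C}\{\phi(\phi(c_h'))\}\subset\mathcal C(\phi(c'_h))=\mathcal C(\phi(\tilde c_h))\subset\tilde{\mathcal C}(\tilde c_h).
$$
The last set is contained in the first, so all four are equal. By Theorem 2.2, the probability that this happens and they contain a false cut is at most $\alpha_h$. This proves validity.

The minimax lower bound follows from the submodel $\Gamma=I$, which is Assumption 2.1 with $m=n-1$.

For the upper bound, take $m=\min(n-1,\lceil\log ek\rceil)$ and the single band of Section A.5. By (12) and Theorem 2.1, $\mathcal C(\phi(c_h'))\subset\mathcal T$ except with probability $\beta/2$. By (12) and (10), $\mathcal T\subset\mathcal C(\phi(\tilde c_h))$ except with probability $\beta/2$, provided that
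$$
\Delta\ge C\sqrt\kappa\,\{1+\phi(\phi(\tilde c_h))\}.
$$
Now let $C$ depend on $\kappa$ as well. By (5), the right side is at most $C\{Q_m(\alpha/(k-1))+\sqrt m\}$. By (11) and the choice of $m$, this is at most $C\,Q_{n-1}(\alpha/(k-1))$.

*Part (ii).* The cosine weights sum to zero, so $(\xi,W_1,\dots,W_m)$ depends only on the errors. Under the stated conditions, $n^{-1/2}\sum_{t\le nx}e_t$ converges weakly to a Brownian motion with covariance $\Sigma$ (Phillips and Durlauf, 1986). Summation by parts and orthonormality of the cosine functions then show that $(\xi,W_1,\dots,W_m)$ converges in law to independent $N_a(0,\Sigma)$ vectors. Choose a coupling in which this convergence is almost sure.

Fix a pair $(i,j)$ and a threshold $c$. Put $D_n=\xi_i-\xi_j-c\,s_{ij}$, and let $D$ be its limit, which has a continuous distribution. The event $t_{ij}\ge c$ is $D_n\ge\nu_j-\nu_i$. For every $\varepsilon>0$, it differs from its Gaussian counterpart with probability at most
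$$
\mathrm P(|D_n-D|>\varepsilon)+\sup_x\mathrm P(|D-x|\le\varepsilon).
$$
This bound does not involve $\nu$, and it vanishes as $n\to\infty$ and then $\varepsilon\to0$. Only finitely many pairs and thresholds occur. Hence the reported cuts agree with those of the Gaussian model with probability tending to one, uniformly in the regional effects. ∎
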